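# The Price of Unbiasedness in Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling coordinates in proportion to their partial derivatives can increase the progress of one coordinate descent (CD) step by a factor of the dimension $n$. Safe adaptive importance sampling approximates this distribution from bounds on the gradient. We show that the gain can be lost over a full run, even with exact gradients. We give strongly convex least-squares problems on which (i) the one-step gain is of order $n$ along the entire gradient flow, (ii) steepest CD is faster than uniform sampling by a factor of order $n$, and (iii) *every* sampling rule with unbiased steps and a safe stepsize gains at most a constant factor. The lower bound is tight up to constants in the dimension, the conditioning and the accuracy. It extends to minibatches and to stochastic gradient descent (SGD) under interpolation. It follows from a speed limit that holds for all smooth objectives satisfying an $\ell_1$ uncertainty principle.

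## 1 Introduction

Stochastic optimization methods work on one coordinate or one data point at a time, and their speed depends on how it is selected. Importance sampling selects at random and divides the update by the selection probability, so the expected step is a gradient step. The variance is smallest when the probabilities are proportional to the gradient magnitudes. This principle is used in SGD [16], in gradient sparsification [15] and in CD [14].

For CD, Stich, Raj and Jaggi [14] pair each distribution with its best stepsize. They show that the resulting one-step progress can be $n$ times that of fixed importance sampling, in which case it matches steepest CD. They also compute the best distribution available from safe bounds on the gradient. Their guarantees concern one step at a given point. For steepest CD, a gain of order $n$ is known to last for the whole run when the strong convexity constants in the $\ell_1$ and $\ell_2$ norms are comparable [10]. We ask whether better bounds, or a better sampling rule, can give importance sampling the same rate.

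The earlier negative results that we know of do not answer this question. In the example of [13], steepest CD itself gains only a constant per step. The lower bounds for unbiased compression concern either one worst-case input vector [12] or a compressor chosen by the adversary [7]. The comparison of Top-$k$ with Rand-$k$ in [1] concerns uniform sampling. Here the objective is fixed first, and the sampler may know it completely.

**Our contributions.** We show that the answer is no. Specifically, we

1. prove that unbiased sampling needs $\Omega\big(\frac{n}{\mu_1}\log\frac1\varepsilon\big)$ coordinate updates in the worst case, where steepest CD needs $O\big(\frac1{\mu_1}\log\frac1\varepsilon\big)$, and derive the analogous result for SGD (Section 2);
2. give a deterministic condition on a smooth, possibly nonconvex objective that limits the speed of all unbiased samplers from every starting point (Section 3);
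3. verify this condition for random features together with one strongly correlated pair (Section 4).

**Notation.** Throughout, $n\ge2$ and $f\colon\mathbb R^n\to\mathbb R$ is continuously differentiable with $f^\star=\inf f>-\infty$. We normalize the coordinate smoothness constants to one:
$$f(x+te_i)\le f(x)+t\nabla_if(x)+t^2/2 .$$
In particular, $\|\nabla f(x)\|_\infty^2\le 2(f(x)-f^\star)$. When $f$ is strongly convex, $\mu_q$ is its strong convexity constant in the $\ell_q$ norm, and $\mu_1\le\mu_2\le n\mu_1$. For iterates $x_k$ we write $g_k=\nabla f(x_k)$ and $\delta_k=f(x_k)-f^\star$. The symbol $\mathbb E_k$ denotes expectation given the history before step $k$ is drawn. The restriction of a vector $z$ to a set $I$ of coordinates is $z_I$. The letters $c,C$ denote positive absolute constants.

## 2 Unbiased Sampling with Full Information

We first describe the methods covered by the lower bound. No restriction is placed on their information or their computation.

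### 2.1 Coordinate Descent with Unbiased Steps

The algorithms of [14] draw $i\sim p_k$ and set
$$x_{k+1}=x_k-\frac{\alpha_k}{[p_k]_i}[g_k]_i\,e_i,\qquad 0\le\alpha_k\le\frac{\|g_k\|_2^2}{V(p_k,g_k)},\qquad V(p,g)=\sum_{i:\,g_i\ne0}\frac{g_i^2}{p_i}.\tag{1}$$
The upper limit on $\alpha_k$ minimizes the expected quadratic upper bound on $f(x_{k+1})$. Uniform sampling has $\alpha_k=1/n$. Sampling with $p_i\propto|g_i|$ permits the largest stepsize,
$$\alpha^\star(x)=\|\nabla f(x)\|_2^2\,/\,\|\nabla f(x)\|_1^2\in[1/n,1].$$
Safe sampling satisfies (1) for any valid gradient bounds.

We work with a larger class.

**Definition 2.1.** An *unbiased scheme with batch size $b$* takes steps $x_{k+1}=x_k+\Delta_k$, where $\Delta_k=\sum_{j=1}^b\Delta_{k,j}$. Given the history, the vectors $\Delta_{k,j}$ are independent and each has at most one nonzero entry. For some $\alpha_k\in[0,1]$ determined by the history,
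$$\mathbb E_k\Delta_k=-\alpha_kg_k,\qquad \sum_j\mathbb E_k\|\Delta_{k,j}\|_2^2\le\alpha_k\|g_k\|_2^2,\qquad \mathbb E_k\delta_{k+1}\le\delta_k-\frac{\alpha_k}2\|g_k\|_2^2.\tag{2}$$

Every method (1) is such a scheme with $b=1$, because $\mathbb E_k\|\Delta_k\|_2^2=\alpha_k^2V(p_k,g_k)$. The definition also covers averages of $b$ independent draws from $p_k$ on a $\Lambda$-smooth function with $\Lambda\ge1$, under the corresponding stepsize rule $\Lambda\,\mathbb E_k\|\Delta_k\|_2^2\le\alpha_k\|g_k\|_2^2$. Some restriction on the variance is necessary, since otherwise steepest CD would be a limit of unbiased methods.

**The expected gain.** Suppose $f$ is twice continuously differentiable and strongly convex. Along the gradient flow $\dot x=-\nabla f(x)$, with $g=\nabla f(x)$,
$$\frac{d}{dt}\log\|g\|_2=-\frac{g^\top\nabla^2f(x)\,g}{\|g\|_2^2}\le-\frac{\mu_1}{\alpha^\star(x)} .$$
Hence $\int dt/\alpha^\star\le\mu_1^{-1}\log(1/\varepsilon)$ over the time needed to reduce the gradient norm by a factor $\varepsilon$. This integral counts steps of length $\alpha^\star$. It suggests that gradient-based sampling should always attain the complexity of steepest CD. Our main result shows that this prediction can be wrong by a factor of order $n$, and that no other sampling repairs it.

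**Theorem 2.2.** *For every sufficiently large $n$ and every $0<\sigma\le c/n$, there are an objective $f(x)=\frac12\|A(x-x^\star)\|_2^2$ and a point $x_0\ne x^\star$ with the following properties. The columns of $A$ have unit norm, and*

1. *$\sigma\le\mu_1\le\mu_2\le C\sigma$;*
2. *$\alpha^\star\ge c$ along the entire gradient flow from $x_0$;*
3. *every unbiased scheme started at $x_0$, with any batch size $b$, satisfies*
$$\mathbb E\,\delta_T\ \ge\ \frac{\delta_0}{64}\exp\Big(-\frac{C\sigma bT}{n}\Big)\qquad\text{for all }T\ge0 .$$

The proof occupies Sections 3 and 4 and is completed in Appendix B.2.

**Tightness.** Uniform sampling gives $\mathbb E\delta_T\le(1-\mu_2/n)^T\delta_0$ [9], and steepest CD gives $\delta_T\le(1-\mu_1)^T\delta_0$ [10]. On these problems uniform sampling is therefore optimal among unbiased schemes up to a constant, and steepest CD is faster by a factor of order at least $n$. The range of $\sigma$ is complete up to a constant, because unit columns force $\mu_1\le1/n$.

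### 2.2 SGD with Unbiased Steps

Now regard the columns $a_i$ of $A$ as data points, with losses $f_i(\theta)=\frac12\langle a_i,\theta-\theta^\star\rangle^2$. Importance-sampled SGD starts at $\theta_0=0$, draws $i\sim p_k$, and sets
$$\theta_{k+1}=\theta_k-\frac{\eta_k}{n[p_k]_i}\nabla f_i(\theta_k).$$

**Corollary 2.3.** *Take $A,x_0,x^\star$ from Theorem 2.2 and let $\theta^\star=A(x^\star-x_0)$. Let $p_k$ be arbitrary, and let $\eta_k\ge0$ be at most the stepsize that minimizes $\mathbb E_k\|\theta_{k+1}-\theta^\star\|_2^2$. Then*
$$\mathbb E\|\theta_T-\theta^\star\|_2^2\ge\tfrac1{64}e^{-C\sigma T/n}\|\theta^\star\|_2^2 .$$
*In contrast, projecting onto the equation with the largest residual multiplies $\|\theta_k-\theta^\star\|_2^2$ by at most $1-\sigma$ in every step.*

*Proof.* Write $\theta_k=A(x_k-x_0)$. Then $f(x_k)=\frac12\|\theta_k-\theta^\star\|_2^2$ and $\nabla f_i(\theta_k)=[g_k]_ia_i$. So SGD is the method (1) with $\alpha_k=\eta_k/n$, and the projection method is steepest CD. ∎

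This includes sampling by exact gradient norms.

## 3 A Lower Bound for Every Sampling

In method (1), a coordinate drawn with probability much smaller than $\alpha_k$ moves by many times its partial derivative. If $\alpha_k\gg1/n$, this applies to most coordinates. We show that the resulting errors accumulate, and that the few frequently drawn coordinates cannot remove them.

### 3.1 A Potential for the Sampling Noise

**Definition 3.1.** Let $K\ge1$ be an integer. The function $f$ satisfies the *uncertainty principle of order $K$* if, for all $x,y$ and all $I$ with $|I|\le K$,
$$\|(x-y)_I\|_1+\|(\nabla f(x)-\nabla f(y))_I\|_1\le\tfrac1{16}\big(\|x-y\|_1+\|\nabla f(x)-\nabla f(y)\|_1\big).\tag{3}$$

Thus a displacement and the gradient change it causes cannot both be concentrated on few coordinates. For a quadratic with Hessian $H$, this is a null space property of the matrix $[H,\,-\mathrm{Id}]$, a notion from sparse recovery [4, 6]. We assume (3) for the rest of this section.

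For a reference point $h$, define
$$P_h(x)=\|x-h-\nabla f(h)\|_1+2\|\nabla f(h)\|_1,\qquad \Phi(x)=\min_hP_h(x).$$
The minimum exists because $P_h(x)$ is continuous in $h$ and is at least $\|x-h\|_1$. We call the lexicographically smallest minimizer the *anchor* of $x$. Taking $h=x$ gives $\Phi(x)\le3\|\nabla f(x)\|_1$.

An anchor remains nearly optimal after a sparse move. The proof adapts the standard robustness argument for $\ell_1$ decoding [3, 4].

**Lemma 3.2.** *Let $h$ be the anchor of $x$, and let $x'$ differ from $x$ in at most $K$ coordinates. Then*
$$P_h(x')\le\tfrac97\Phi(x')\le4\|\nabla f(x')\|_1 .$$

*Proof.* Let $h'$ be the anchor of $x'$, and let $I$ be the set of changed coordinates. Put $w=\nabla f(h)$, $w'=\nabla f(h')$ and $q=h+w-h'-w'$.

Up to an additive constant, $P_h-P_{h'}$ is a sum of functions of single coordinates, and the $i$-th takes values in $[-|q_i|,|q_i|]$. Since $P_h(x)\le P_{h'}(x)$,
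$$\begin{aligned}P_h(x')-P_{h'}(x')&\le2\|q_I\|_1\overset{(3)}\le\tfrac18\big(\|h-h'\|_1+\|w-w'\|_1\big)\\&\le\tfrac18\big(\|q\|_1+2\|w-w'\|_1\big)\le\tfrac18\big(P_h(x')+P_{h'}(x')\big).\end{aligned}$$
The last two steps use the triangle inequality. Rearranging gives the first claim, and $27/7<4$ gives the second. ∎

The next lemma is the central estimate. Its growth term is proportional to the stepsize, while its loss term depends only on the batch size.

**Lemma 3.3.** *Consider an unbiased scheme. If $h$ is determined by the history and $P_h(x_k)\le4\|g_k\|_1$, then*
$$\mathbb E_kP_h(x_{k+1})\ \ge\ \Big(1-\frac{2b}K\Big)P_h(x_k)+\frac38\,\alpha_k\|g_k\|_1 .$$

*Proof.* We drop the index $k$. Put $w=\nabla f(h)$, $z=x-h$ and $u=z-w$, so that $P_h(x)=\|u\|_1+2\|w\|_1$. Let $\pi_i$ be the conditional probability that $[\Delta]_i\ne0$. Since $\sum_i\pi_i\le b$, the set $I=\{i:\pi_i>b/K\}$ has at most $K$ elements.

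*Rarely drawn coordinates.* We always have $|u_i+[\Delta]_i|-|u_i|\ge|[\Delta]_i|-2|u_i|\mathbf 1\{[\Delta]_i\ne0\}$. Unbiasedness gives $\mathbb E|[\Delta]_i|\ge\alpha|g_i|$. Hence, for $i\notin I$,
$$\mathbb E|u_i+[\Delta]_i|\ge|u_i|+\alpha|g_i|-\tfrac{2b}K|u_i| .$$

*Frequently drawn coordinates.* If $|z_i|<|w_i|$, then $u_i$ and $w_i$ have opposite signs, so $|u_i-\alpha w_i|=|u_i|+\alpha|w_i|$. If $|z_i|\ge|w_i|$, we use $|u_i-\alpha w_i|\ge|u_i|-\alpha|w_i|$. In both cases
$$|u_i-\alpha w_i|\ge|u_i|+\alpha|w_i|-2\alpha|z_i| .$$
Replacing $\alpha w_i$ by $\alpha g_i$ on both sides costs at most $2\alpha|g_i-w_i|$. By Jensen's inequality, for $i\in I$,
$$\mathbb E|u_i+[\Delta]_i|\ge|u_i-\alpha g_i|\ge|u_i|+\alpha|g_i|-2\alpha\big(|z_i|+|g_i-w_i|\big).$$

Summing over all coordinates and applying (3) to $x$ and $h$ gives
$$\mathbb EP_h(x+\Delta)\ge\big(1-\tfrac{2b}K\big)P_h(x)+\alpha\|g\|_1-\tfrac\alpha8\big(\|z\|_1+\|g-w\|_1\big).$$
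Finally, $\|z\|_1+\|g-w\|_1\le P_h(x)+\|g\|_1\le5\|g\|_1$. ∎

### 3.2 The Speed Limit and its Consequences

Let $M_k=\sum_{l<k}(\Delta_l+\alpha_lg_l)$ be the accumulated noise, which is a martingale. Summing (2) and applying Doob's $L^2$ inequality gives
$$\mathbb E\delta_k\le\delta_0,\qquad\mathbb E\sum_{k\ge0}\alpha_k\|g_k\|_2^2\le2\delta_0,\qquad\mathbb E\sup_k\|M_k\|_2\le2\sqrt{2\delta_0}\le3\sqrt{\delta_0}.\tag{4}$$

**Theorem 3.4.** *Let $f$ satisfy the uncertainty principle of order $K$. Put $\beta=\min\{b/K,1\}$ and $S=\beta T+\log(2n)$. Every unbiased scheme with batch size $b$, from every starting point, satisfies*
$$\mathbb E\sum_{k<T}\alpha_k\|g_k\|_2\le97\sqrt{\delta_0S},\qquad\mathbb E\max_{k\le T}\|x_k-x_0\|_2\le100\sqrt{\delta_0S}.$$

*Proof.* If $\delta_0=0$, the iterates do not move. Otherwise put $G=\sqrt{2\delta_0/S}$ and $r_k=\|g_k\|_2/(G+\|g_k\|_2)$. We claim that
$$\mathbb E\sum_{k<T}\alpha_kr_k\le67S.\tag{5}$$
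Since $\|g_k\|_2\le Gr_k+\|g_k\|_2^2/G$, inequalities (4) and (5) bound the first expectation in the theorem by $68\sqrt{2\delta_0S}\le97\sqrt{\delta_0S}$. The second bound then follows from (4) and $S\ge1$.

If $b>K/4$, then (5) holds because $\alpha_kr_k\le1$ and $T\le4S$. So assume $\beta=b/K\le1/4$.

*Choice of anchors.* Put $m=\lfloor K/b\rfloor\ge1/(2\beta)$, and let $h_k$ be the anchor of $x_{m\lfloor k/m\rfloor}$. Define
$$Q_k=P_{h_k}(x_k),\qquad Q_k'=P_{h_k}(x_{k+1}),\qquad\psi(t)=\log\big(1+\tfrac t{4G}\big).$$
Both $x_k$ and $x_{k+1}$ differ from $x_{m\lfloor k/m\rfloor}$ in at most $K$ coordinates. By Lemma 3.2, $Q_k\le4\|g_k\|_1$. Moreover, $Q_{k+1}=Q_k'$ unless $m$ divides $k+1$, in which case $Q_{k+1}\ge\frac79Q_k'$. Therefore
$$\sum_{k<T}\big(\psi(Q_k')-\psi(Q_{k+1})\big)\le2\beta T\log\tfrac97\le\beta T.\tag{6}$$

*One step.* Removing $\Delta_{k,j}$ from the step changes $Q_k'$ by at most $\|\Delta_{k,j}\|_1=\|\Delta_{k,j}\|_2$. The Efron–Stein inequality [2] bounds the conditional variance of $Q_k'$ by the sum of the expected squares of these changes. By (2), this is at most $\alpha_k\|g_k\|_2^2$. Since $\psi''\ge-1/(16G^2)$ on $[0,\infty)$,
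$$\mathbb E_k\psi(Q_k')\ge\psi(\mathbb E_kQ_k')-\frac{\alpha_k\|g_k\|_2^2}{32G^2}.$$
Lemma 3.3, together with $Q_k\le4\|g_k\|_1$ and $\|g_k\|_1\ge\|g_k\|_2$, gives
$$\psi(\mathbb E_kQ_k')-\psi(Q_k)\ge\log\big(1-2\beta+\tfrac3{32}\alpha_kr_k\big)\ge\log(1-2\beta)+\log\big(1+\tfrac3{32}\alpha_kr_k\big)\ge-4\beta+\frac{\alpha_kr_k}{12}.$$

*Summation.* Adding these inequalities and using (4), (6) and $\psi(Q_0)\ge0$, we obtain
$$\frac1{12}\,\mathbb E\sum_{k<T}\alpha_kr_k\le\mathbb E\psi(Q_T)+5\beta T+\frac S{32}.$$
We have $Q_T\le4\|g_T\|_1\le4n\sqrt{2\delta_T}$. By Jensen's inequality,
$$\mathbb E\psi(Q_T)\le\log(1+n\sqrt S)\le\log(2n)+S/2 .$$
Since $12\,(5+\frac12+\frac1{32})<67$, this proves (5). ∎

**A geometric reading.** For uniform sampling, (4) and Cauchy–Schwarz show that the iterates move an expected distance $O(\sqrt{\delta_0(T/n+1)})$ in $T$ steps. When $K\ge cn$, Theorem 3.4 imposes the same limit on every method (1) once $T\ge n\log n$. Convexity plays no role in this.

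On quadratics the speed limit can be iterated to bound the linear rate.

**Theorem 3.5.** *Let $f$ be a quadratic with minimizer $x^\star$ that satisfies the uncertainty principle of order $K$. Suppose its Hessian has unit diagonal and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ with*
$$\lambda_1\le c_0\min\{\lambda_2,\,1/\log(2n)\},\qquad c_0=10^{-6}.$$
*Let $v$ be a unit eigenvector for $\lambda_1$ and put $y_0=\langle v,x_0-x^\star\rangle$. If $\delta_0\le c_0\lambda_2y_0^2$, then every unbiased scheme satisfies*
$$\mathbb E\delta_T\ge\frac{\lambda_1y_0^2}{128}\exp\Big(-\frac{C\lambda_1bT}K\Big)\qquad\text{for all }T\ge0 .$$

The proof is in Appendix A. The condition on $x_0$ holds on an open cone around the slowest direction.

## 4 Example Hard Objectives

The uncertainty principle holds for a simple regression model with two nearly collinear features. Let $n=N+2$ and $d=25N$. Let $a_1,a_2\in\mathbb R^d$ be fixed unit vectors with $\langle a_1,a_2\rangle=1-\nu$. Let $a_3,\dots,a_n$ be independent and uniform on the unit sphere. Put $A=[a_1,\dots,a_n]$, $H=A^\top A$ and $f(x)=\frac12\|A(x-x^\star)\|_2^2$.

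**Theorem 4.1.** *There is an absolute constant $R\ge1$ such that, for large $N$ and $R/N\le\nu\le1$, the following hold with probability at least $1-e^{-cN}$:*

1. *$\|H\|\le16$, $\ \nu/212\le\lambda_1\le\nu$, $\ \lambda_2\ge1/212$, and $\mu_1\ge1/(576N)$;*
2. *$f$ satisfies (3) with $K=\lfloor cn\rfloor$, even with $\frac1{32}$ in place of $\frac1{16}$.*

The proof is in Appendix B.1. For $\nu=R/N$ and $x_0=x^\star+v$, the number of updates needed to reach a small relative error $\varepsilon$ in expectation is as follows.

| Method | Number of updates |
|---|---|
| Uniform sampling | $\Theta(n^2\log\frac1\varepsilon)$ |
| Gradient-based sampling, or safe sampling with any valid bounds | $\Theta(n^2\log\frac1\varepsilon)$ |
| Any unbiased scheme | $\Omega(n^2\log\frac1\varepsilon)$ |
| Steepest CD | $O(n\log\frac1\varepsilon)$ |
| A suitable fixed sampling with the classical step $-[g_k]_ie_i$ | $O(n\log\frac1\varepsilon)$ |

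**The role of reweighting.** For the last row we follow the idea of [11] and take $p=(\frac14,\frac14,\frac1{2N},\dots,\frac1{2N})$. Inequality (8) below gives $\operatorname{diag}(p)^{-1}\preceq816N\,H$. The expected decrease is therefore
$$\tfrac12g_k^\top\operatorname{diag}(p)\,g_k\ge\frac{g_k^\top H^{-1}g_k}{2\cdot816N}=\frac{\delta_k}{816N}.$$
So a fixed distribution without reweighting beats every method of the form (1) by a factor of order $n$.

**Other objectives.** The condition is stable under small perturbations, which need not be quadratic.

**Lemma 4.2.** *Suppose $f$ satisfies (3) with constant $\frac1{32}$, and $\|\nabla\phi(x)-\nabla\phi(y)\|_1\le\frac1{40}\|x-y\|_1$ for all $x,y$. Then $f+\phi$ satisfies (3) with the same $K$.*

*Proof.* Let $\Sigma$ be the bracket on the right of (3) for $f$. For $f+\phi$, the left side is at most $(\frac1{32}+\frac1{40})\Sigma$ and the bracket is at least $\frac{39}{40}\Sigma$. The ratio of these coefficients is below $\frac1{16}$. ∎

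## 5 Conclusion

The one-step guarantees of [14] imply that safe sampling attains the rate of fixed importance sampling. We have shown that this rate cannot be improved by more than a constant on a class of problems where steepest CD gains a factor of order $n$. Tighter bounds, exact gradients, planning ahead and independent minibatches all leave this conclusion unchanged.

The result does not say that adaptive sampling never helps. It requires condition (3), and its SGD version concerns interpolation. Our constants are large, so the statements are asymptotic. Correlated batches, momentum and error feedback lie outside Definition 2.1.

# Appendix

## A From the Speed Limit to the Rate

*Proof of Theorem 3.5.* We may assume $y_0\ne0$. The Hessian has trace $n$, so $\lambda_2\le2$. Put $y_k=\langle v,x_k-x^\star\rangle$. Then $\langle v,g_k\rangle=\lambda_1y_k$ and
$$y_k-y_0=-\sum_{l<k}\alpha_l\lambda_1y_l+\langle v,M_k\rangle .$$
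Call an index $k$ *good* if $\delta_k\le\lambda_1y_k^2$. At any other index, expansion in the eigenbasis gives
$$\|g_k\|_2^2\ge2\lambda_2\big(\delta_k-\tfrac12\lambda_1y_k^2\big)\ge\lambda_1\lambda_2y_k^2.\tag{7}$$
Let $T_0=\lfloor c_0/(\lambda_1\beta)\rfloor$, with $\beta$ as in Theorem 3.4. The assumption on $\lambda_1$ gives
$$T_0\ge\frac{c_0}{2\lambda_1\beta},\qquad\beta T_0+\log(2n)\le\frac{2c_0}{\lambda_1}.$$

*One phase.* Suppose that either $t=0$ and $\delta_0\le c_0\lambda_2y_0^2$, or $t=T_0$ and the index $0$ is good. The inequality $\delta_0\le c_0\lambda_2y_0^2$ holds in both cases. Let $\tau\le\infty$ be the first good index that is at least $t$. We claim that, with probability at least $1/2$,
$$|y_k|\ge|y_0|/2\quad\text{for all finite }k\le\tau .$$

Suppose this first fails at the index $\rho\le\tau$. For $k<t$ we use $\lambda_1|y_k|\le\|g_k\|_2$. For $t\le k<\rho$, the index $k$ is not good and $|y_k|\ge|y_0|/2$, so (7) gives $\lambda_1|y_k|\le2\|g_k\|_2^2/(\lambda_2|y_0|)$. Thus, on the failure event,
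$$\frac{|y_0|}2<\sum_{k<t}\alpha_k\|g_k\|_2+\frac2{\lambda_2|y_0|}\sum_{k\ge0}\alpha_k\|g_k\|_2^2+\sup_k\|M_k\|_2 .$$
By Theorem 3.4 and (4), the right side has expectation at most
$$\big(97\sqrt{2c_0}+4c_0+3\sqrt{2c_0}\big)|y_0|<|y_0|/4 .$$
Markov's inequality proves the claim.

*Iteration.* Given the history at a finite stopping time, the continuation of an unbiased scheme is again an unbiased scheme. Run one phase with $t=0$ and then $\lceil T/T_0\rceil$ phases with $t=T_0$, each starting where the previous one ended. If a successful phase never ends, its bound on $|y_k|$ holds forever and no further phase is needed.

With $j=1+\lceil T/T_0\rceil$, we conclude that $|y_T|\ge2^{-j}|y_0|$ with probability at least $2^{-j}$. Hence $\mathbb E\delta_T\ge8^{-j}\lambda_1y_0^2/2$. The theorem follows from $j\le2+2\lambda_1bT/(c_0K)$. ∎

## B The Hard Objectives

### B.1 Random Features

We use three standard facts.

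- A standard Gaussian $m\times N$ matrix with $m\ge N$ has all its singular values in $[\sqrt m-2\sqrt N,\sqrt m+2\sqrt N]$, except with probability $2e^{-N/2}$ [5].
- If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(F\le\mathbb EF-t)\le e^{-t^2/(2L^2)}$ [2].
- For independent standard Gaussian vectors $\gamma_i$, independent random signs $\epsilon_i$ and a bounded set $U$, symmetrization and contraction [2] give
$$\mathbb E\sup_{r\in U}\sum_i\big(\mathbb E|\langle\gamma_i,r\rangle|-|\langle\gamma_i,r\rangle|\big)\le2\,\mathbb E\sup_{r\in U}\sum_i\epsilon_i\langle\gamma_i,r\rangle .$$

*Proof of Theorem 4.1, Part I: Conditioning.* For $i\ge3$ write $a_i=\gamma_i/\|\gamma_i\|_2$, where the $\gamma_i$ are the columns of a standard Gaussian matrix $\Gamma$. Let $\Pi$ be the projection onto the orthogonal complement of $a_1,a_2$. Except with probability $4e^{-N/2}$, we have $\|\Gamma\|\le7\sqrt N$ and the smallest singular value of $\Pi\Gamma$ is at least $2\sqrt N$. In particular, $2\sqrt N\le\|\gamma_i\|_2\le7\sqrt N$.

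Hence $Z=[a_3,\dots,a_n]$ has norm at most $7/2$, and the singular values of $\Pi Z$ are at least $2/7$. It follows that $\|A\|\le4$. Split $z=(z',z'')\in\mathbb R^2\times\mathbb R^N$. We have $\Pi Az=\Pi Zz''$, and the Gram matrix of $a_1,a_2$ has eigenvalues $\nu$ and $2-\nu$. Therefore
$$\|z''\|_2\le\tfrac72\|Az\|_2,\qquad\sqrt\nu\,\|z'\|_2\le\|z_1a_1+z_2a_2\|_2\le14\|Az\|_2.\tag{8}$$
This gives $\lambda_1\ge\nu/212$. It also gives $\|z\|_1\le(20/\sqrt\nu+4\sqrt N)\|Az\|_2\le24\sqrt N\|Az\|_2$, which is the bound on $\mu_1$. The test vector $e_1-e_2$ gives $\lambda_1\le\nu$. On the hyperplane $z_1=z_2$, inequality (8) holds with $1$ in place of $\sqrt\nu$. The Courant–Fischer theorem then gives $\lambda_2\ge1/212$.

*Part II: The uncertainty principle.* The argument is in the spirit of Kashin's theorem [8]. Put $s=\lceil N/1000\rceil$. Fix a set $J\subseteq\{3,\dots,n\}$ of size $s$ and condition on its columns. Let $U_J$ be the unit sphere of the span of these columns and $a_1,a_2$. Define
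$$F_J=\min_{r\in U_J}\ \sum_{i\ge3,\ i\notin J}|\langle\gamma_i,r\rangle| .$$
By the third fact, for large $N$,
$$\mathbb EF_J\ge(N-s)\sqrt{2/\pi}-2\sqrt{N(s+2)}\ge0.7N .$$
The function $F_J$ is $\sqrt N$-Lipschitz in the remaining Gaussian vectors, so $F_J\ge0.35N$ except with probability $e^{-0.06N}$. There are at most $(1000e)^s\le e^{0.01N}$ sets $J$. Outside an additional event of probability $e^{-0.05N}$, we therefore have
$$\|Hu\|_1\ge\frac{\sqrt N}{20}\|Au\|_2\quad\text{whenever }u''\text{ has at most }s\text{ nonzero entries}.$$

For arbitrary $z$, let $u$ retain $z'$ and the $s$ entries of $z''$ largest in absolute value. Then $\|z-u\|_2\le\|z\|_1/\sqrt s$. Using $\|A\|\le4$ and $\|H\|\le16$, we obtain
$$\sqrt N\|Az\|_2\le20\|Hz\|_1+\big(320\sqrt n+4\sqrt N\big)\|z-u\|_2\le C_1\big(\|z\|_1+\|Hz\|_1\big),$$
where $C_1$ is absolute and independent of $R$. For $|I|\le K$, inequality (8) now gives
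$$\|z_I\|_1+\|(Hz)_I\|_1\le\Big(\frac{20}{\sqrt\nu}+8\sqrt K\Big)\|Az\|_2\le C_1\Big(\frac{20}{\sqrt R}+8\sqrt{\frac KN}\Big)\big(\|z\|_1+\|Hz\|_1\big).$$
Choose $R$ large and $K=\lfloor cn\rfloor$ with $c$ small, so that the coefficient is at most $1/32$. ∎

### B.2 Every Level of Conditioning

*Proof of Theorem 2.2.* Fix a matrix $H$ satisfying Theorem 4.1 with $\nu=R/N$. Assume $\sigma\le1/(576n)$ and put $\omega=576N\sigma\in(0,1]$. We lower the smallest eigenvalue of $H$ by a small perturbation.

Let $\nu_0\le2\nu$ be the squared distance from $a_1$ to the span of the other columns. Then $H_0=H-\nu_0e_1e_1^\top$ is positive semidefinite and singular. Define
$$H_\omega=H_0+\omega\nu_0e_1e_1^\top=\omega H+(1-\omega)H_0,\qquad H'=DH_\omega D,$$
where the positive diagonal matrix $D$ is chosen so that $H'$ has unit diagonal. Its first entry lies in $[1,1+O(1/n)]$ and its other entries equal one. For every $z$,
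$$z^\top H'z\ge\frac{\omega\|Dz\|_1^2}{576N}\ge\sigma\|z\|_1^2 .$$
Thus $H'$ is the Gram matrix of $n$ linearly independent unit vectors. We take these as the columns of the matrix in the theorem, so that $\mu_1\ge\sigma$. Testing $H'$ on $D^{-1}z$ with $0\ne z\in\ker H_0$ gives
$$\mu_2=\lambda_1(H')\le2\omega\nu_0\le2304R\sigma .$$
This proves property 1.

Let $x_0=x^\star+v$, where $v$ is a unit eigenvector for $\lambda_1(H')$. The gradient flow stays on this line. Along it, $\alpha^\star=1/\|v\|_1^2\ge\mu_1/\mu_2$, which proves property 2.

Finally, $\|H'-H\|=O(1/n)$, so the $\ell_1\to\ell_1$ norm of $H'-H$ is $O(n^{-1/2})$. For large $n$, Lemma 4.2 gives the uncertainty principle of order $\lfloor cn\rfloor$, and Weyl's inequality gives $\lambda_2(H')\ge1/213$. Since $\lambda_1(H')=O(1/n)$, the assumptions of Theorem 3.5 hold with $y_0=1$ and $\delta_0=\lambda_1(H')/2$. Its conclusion is property 3. ∎
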